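\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\normf}[1]{\norm{#1}_{\mathrm F}}
\newcommand{\normn}[1]{\norm{#1}_{\mathrm{nuc}}}
\newcommand{\normm}[1]{\norm{#1}_{\max}}
\newcommand{\iprod}[1]{\langle#1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{argmin}

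\title{Magnitude-Free Estimation for PCA with Oblivious Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an $n\times n$ matrix $L^*$ of rank $r$ from independent symmetric noise whose entries are only known to lie in $[-\zeta,\zeta]$ with probability at least $\alpha$. For this problem, d'Orsi, Liu, Nasser, Novikov, Steurer and Tiegel obtained Frobenius error $O\big((\zeta+\normm{L^*})\sqrt{rn}/\alpha\big)$. We remove the dependence on the magnitude of the signal for $\mu$-incoherent matrices: a polynomial-time algorithm attains the minimax error $O(\zeta\sqrt{rn}/\alpha)$ whenever $\alpha\gtrsim(\mu r)^{5/2}\log n/\sqrt n$. Nothing is assumed about the singular values of $L^*$ or the moments of the noise, and the noise may have a different law in every entry.

Under the incoherence conditions that are customary in robust PCA, we also show that a single convex program has optimal mean absolute error as soon as $\alpha\gtrsim\sqrt{\mu r\log n/n}$. Below this threshold, no estimator has an error bound that is free of the magnitude. In particular, for $\zeta=0$, principal component pursuit recovers $L^*$ exactly from the optimal fraction of inliers, up to a constant factor. The earlier sufficient condition had $\log^6n$ in place of $\log n$.
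\end{abstract}

\tableofcontents

\section{Introduction}

When a matrix of rank $r$ is observed in Gaussian noise of variance $\sigma^2$, it can be estimated with Frobenius error $O(\sigma\sqrt{rn})$, however large its entries are. This paper asks whether the same is true when almost all of the observations are outliers.

We work in the oblivious model of d'Orsi et al.~\cite{dLN21}. We observe $\bm Y=L^*+\bm N$, where $L^*\in\R^{n\times n}$ is deterministic and has rank $r\ge1$. We call $\bm N$ \emph{$(\alpha,\zeta)$-noise} if its entries are independent, symmetric about zero, and satisfy $\Pr(|\bm N_{ij}|\le\zeta)\ge\alpha$. Thus $\alpha$ is the fraction of inliers and $\zeta$ is the measurement error on an inlier. The main PCA theorem of \cite{dLN21} states that if $\normm{L^*}\le\rho/n$, then a regularized Huber estimator has Frobenius error
\begin{equation}\label{eq:old}
O\big(\sqrt{rn}/\alpha\big)\cdot(\zeta+\rho/n)\,.
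\end{equation}
This bound grows with the signal, and it does not vanish as $\zeta\to0$. As observed in \cite{dLN21}, some dependence on $\rho$ is unavoidable for general $L^*$, because a signal supported on one entry looks like an outlier. The standard way of excluding such signals is incoherence. Let $L^*=U\Sigma V^\top$ be the compact singular value decomposition. We call $L^*$ \emph{$\mu$-incoherent} if
\[
\max_i\norm{U^\top e_i}^2\le\mu r/n\qquad\text{and}\qquad\max_j\norm{V^\top e_j}^2\le\mu r/n\,,
\]
and \emph{jointly $\mu$-incoherent} if in addition $\normm{UV^\top}\le\sqrt{\mu r}/n$. The joint condition is the one used in \cite{CLMW11,ZLW10,CJSC13}.

\paragraph{Exact recovery.}
For $\zeta=0$ and jointly incoherent $L^*$, Cand\`es, Li, Ma and Wright~\cite{CLMW11} proved that principal component pursuit recovers $L^*$ from a small constant fraction of outliers if $\mu r\lesssim n/\log^2n$. Ganesh et al.~\cite{GWL10} treated every constant $\alpha>0$. Chen, Jalali, Sanghavi and Caramanis~\cite[Theorem~2]{CJSC13} allowed a vanishing fraction $\alpha\gtrsim\sqrt{\mu r\log^6n/n}$. For matrix completion, where there are no outliers, the optimal logarithmic factor for nuclear norm minimization was obtained very recently~\cite{Har26,YCT26}. All of these proofs construct a dual certificate.

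\paragraph{Recovery with measurement noise.}
For $\zeta>0$, certificates have given bounds that are free of $\rho$ but large: $O(\zeta n^2)$ in \cite{ZLW10} and $O(\zeta n^{3/2})$ in \cite{WL17}. Analyses based on restricted strong convexity \cite{ANW12,KLT17,dLN21} need a bound on the entries of $L^*$, and this bound appears in the error. The closest result with an optimal rate is due to Chen, Fan, Ma and Yan~\cite{CFMY21}. For bounded rank, incoherence and condition number, they obtain error $O(\sigma\sqrt n)$ under $\sigma$-sub-Gaussian measurement noise. They require a lower bound on the least nonzero singular value and a fraction of \emph{outliers} of at most $O(1/\log n)$. Nonconvex methods for heavy-tailed noise \cite{WF22,SX23} also assume a lower bound on the singular values, together with moment or density conditions on the noise. To our knowledge, the rate $\zeta\sqrt{rn}/\alpha$ was not known for $(\alpha,\zeta)$-noise even when $r=1$, $\mu=O(1)$ and $\alpha=1/2$.

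\paragraph{Our contribution.}
We prove three results for incoherent signals.
\begin{itemize}
\item The term $\rho/n$ in \eqref{eq:old} can be deleted in polynomial time. For bounded $\mu r$, the fraction of inliers that we need is within $O(\sqrt{\log n})$ of the smallest possible.
\item A single convex program has optimal mean absolute error, and is exact for $\zeta=0$, whenever $\alpha\gtrsim\sqrt{\mu r\log n/n}$. The proof uses no dual certificate.
\item These error rates and the threshold $\sqrt{\mu r\log n/n}$ are optimal up to constant factors.
\end{itemize}

\section{Results}\label{sec:results}

\subsection{Optimal Frobenius error}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $L^*$ be $\mu$-incoherent of rank $r$, and let $\bm N$ be $(\alpha,\zeta)$-noise with $\zeta\ge0$ and
\[
\alpha\ge C\,\frac{(\mu r)^{5/2}\log n}{\sqrt n}\,.
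\]
Given $\bm Y=L^*+\bm N$ and the numbers $\zeta$, $\alpha$ and $\mu r$, a randomized polynomial-time algorithm returns a matrix $\tilde{\bm L}$ that with probability at least $1-n^{-9}$ satisfies
\[
\normf{\tilde{\bm L}-L^*}\le O\Big(\frac{\sqrt{rn}}{\alpha}\Big)\cdot\zeta
\qquad\text{and}\qquad
\normm{\tilde{\bm L}-L^*}\le\zeta\,.
\]
\end{theorem}

The gain over \eqref{eq:old} is the factor $1+\rho/(n\zeta)$, which can be arbitrarily large. For instance, take a rank-one signal with entries $\pm\sqrt n$ and standard Cauchy noise. Then \eqref{eq:old} gives error $O(n)$, while Theorem~\ref{thm:main} gives $O(\sqrt n)$.

The theorem does not require joint incoherence. Its hypothesis on $L^*$ is automatic for well-conditioned matrices that are not spiky: if $\normm{L^*}\le s\normf{L^*}/n$, then $\norm{U^\top e_i}\le\norm{e_i^\top L^*}/\sigma_r$ shows that $L^*$ is $(s\sigma_1/\sigma_r)^2$-incoherent.

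\subsection{A convex estimator at the optimal fraction of inliers}

We normalize the Huber penalty so that it is $1$-Lipschitz. Put $\phi_0(t)=|t|$ and, for $h>0$,
\[
\phi_h(t)=\begin{cases}t^2/(2h)&\text{if }|t|\le h,\\ |t|-h/2&\text{otherwise.}\end{cases}
\]
Write $\Phi_h(A)=\sum_{ij}\phi_h(A_{ij})$ and $\norm A_1=\sum_{ij}|A_{ij}|$. Consider
\begin{equation}\label{eq:est}
\hat{\bm L}\in\argmin_{L\in\R^{n\times n}}\Big(\Phi_{2\zeta}(\bm Y-L)+100\sqrt n\,\normn L\Big)\,.
\end{equation}
This is the estimator of \cite{dLN21} with two changes. The transition point is $2\zeta$ instead of $\zeta+\rho/n$, and the constraint $\normm L\le\rho/n$ is dropped. For $\zeta=0$ it is principal component pursuit.

\begin{theorem}\label{thm:convex}
There is an absolute constant $C$ such that the following holds. Let $L^*$ be jointly $\mu$-incoherent of rank $r$, and let $\bm N$ be $(\alpha,\zeta)$-noise with $\alpha\ge C\sqrt{\mu r\log n/n}$. With probability at least $1-n^{-10}$, every minimizer in \eqref{eq:est} satisfies
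\begin{equation}\label{eq:risk}
\Phi_\zeta(\hat{\bm L}-L^*)\le O(\zeta rn/\alpha^2)\,.
\end{equation}
On this event:
\begin{enumerate}
\item[(a)] $n^{-2}\norm{\hat{\bm L}-L^*}_1\le O\big(\zeta\sqrt{r/n}/\alpha\big)$. In particular, $\hat{\bm L}=L^*$ if $\zeta=0$.
\item[(b)] If $\normm{L^*}\le\rho/n$, then clipping the entries of $\hat{\bm L}$ to $[-\rho/n,\rho/n]$ gives Frobenius error $O(\sqrt{rn}/\alpha)\cdot\sqrt{\zeta(\zeta+\rho/n)}$.
\end{enumerate}
\end{theorem}

For constant $\alpha$, the theorem allows rank of order $n/(\mu\log n)$, a factor $\log n$ more than \cite{CLMW11,GWL10}. If one keeps the constraint $\normm L\le\rho/n$, the estimator satisfies both Theorem~\ref{thm:convex} and, without any incoherence, the bound \eqref{eq:old}; see Remark~\ref{rem:old}.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $4\le\mu\le n/r$ and $0<\alpha\le1/2$. Let $\mathcal L$ be the set of jointly $\mu$-incoherent matrices of rank $r$.
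\begin{enumerate}
\item[(a)] For every $\zeta>0$ there is i.i.d.\ $(\alpha,\zeta)$-noise such that every estimator, for some $L^*\in\mathcal L$, has
\[
\normf{\hat{\bm L}-L^*}\ge\tfrac1n\norm{\hat{\bm L}-L^*}_1\ge\Omega\big(\zeta\sqrt{rn}/\alpha\big)
\]
with probability at least $1-e^{-\Omega(rn)}$.
\item[(b)] Suppose $\alpha\le\frac15\sqrt{\mu r\log n/n}$. For every $M>0$ there is i.i.d.\ $(\alpha,0)$-noise such that every estimator, for some $L^*\in\mathcal L$, has $\normm{\hat{\bm L}-L^*}\ge M$ with probability at least $1-e^{-\sqrt n/4}$.
\end{enumerate}
\end{theorem}

Part (a) matches the errors in Theorems~\ref{thm:main} and~\ref{thm:convex}(a). Since $(\alpha,0)$-noise is $(\alpha,\zeta)$-noise for all $\zeta$, part (b) rules out every finite error bound in terms of $n,r,\mu,\alpha,\zeta$ below the threshold of Theorem~\ref{thm:convex}.

We do not claim that the exponent $5/2$ in Theorem~\ref{thm:main} is optimal. For $\alpha$ between the thresholds of the two theorems, we determine the optimal mean absolute error but leave the optimal Frobenius error open.

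\section*{Notation and outline}

\paragraph{Notation.}
Throughout, $n\ge2$ and $\nu=\mu r$, so that $\nu\ge r\ge1$. The notations $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ hide absolute constants. The unsubscripted norm is the Euclidean norm of a vector or the spectral norm of a matrix. For a symmetric matrix $S$, its positive part $S_+$ is obtained by replacing the negative eigenvalues with zero. We use the orthogonal projections
\[
\cP^\perp A=(\Id-UU^\top)A(\Id-VV^\top)\,,\qquad \cP A=A-\cP^\perp A\,.
\]
The range of $\cP$ has dimension at most $2rn$, and incoherence gives $\normf{\cP(e_ie_j^\top)}^2\le2\nu/n$. In statements about running time, we ignore the numerical precision of convex optimization and spectral decompositions.

\paragraph{Outline.}
Section~\ref{sec:tech} is an informal overview. Section~\ref{sec:meta} proves a general statement about Lipschitz losses. Sections~\ref{sec:convex}, \ref{sec:frob} and~\ref{sec:lower} prove Theorems~\ref{thm:convex}, \ref{thm:main} and~\ref{thm:lower}. The appendices collect elementary properties of the Huber penalty and the probabilistic results that we quote.

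\section{Techniques}\label{sec:tech}

\subsection{Replacing strong convexity}

The analysis in \cite{dLN21} needs the loss to grow quadratically at the inliers. The quadratic part of the penalty must then be as wide as the signal, which is how $\rho$ enters. We keep the quadratic part narrow and measure the error by $\Phi_\zeta$, the rate at which the expected loss is guaranteed to grow.

Because the loss is Lipschitz, the contraction principle bounds its fluctuations by those of $\iprod{\bm W,\Delta}$, where $\bm W$ is Gaussian and $\Delta$ is the error. This step is familiar from \cite{EvdG18,ACL19}. The nuclear norm pays for $\cP^\perp\bm W$. The small entries of $\Delta$ are paired with $\normf{\cP\bm W}$, as usual. The large entries of $\Delta$ are paired with $\normm{\cP\bm W}\lesssim\sqrt{\nu\log n/n}$, a quantity of the kind that also appears in certificate constructions \cite{CJSC13}. Once $\alpha$ exceeds it, linear growth of the loss is enough.

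\subsection{From most entries to all entries}

The bound \eqref{eq:risk} permits a few rows and columns with very large errors. To repair them, we repeatedly halve a bound on the largest error. Each round uses fresh entries, as is common in matrix completion \cite{JNS13}, and re-estimates every row by regression on the current column factors.

The difficulty is that $\alpha$ is only a lower bound. An entry that is always an inlier carries $1/\alpha$ times the weight of other entries in such a regression. A few inaccurate columns can therefore dominate it, and the weighted design can be badly conditioned. A similar issue arises in semi-random matrix completion, where it is handled by reweighting \cite{CG18}. Here the weight of an entry is correlated with its noise, so we decide whether to use an entry \emph{before} looking at it. Three rules govern this decision.
\begin{enumerate}
\item We choose entries by Blackwell's approachability rule \cite{Bla56}. This keeps the design well conditioned, whatever the weights turn out to be.
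\item Before using a column, we check its factor by a second regression, on the row factors.
\item The checks could themselves be dominated by a few inaccurate rows. We therefore record how much each row has influenced them, and retire a row when its influence is too large.
\end{enumerate}

\subsection{Lower bounds}

We add a block matrix of random signs, similar to those in \cite{CT10}, to a very large known matrix. The known matrix enforces incoherence and carries no information, so recovery splits into $rn$ independent tests. For part (b) we use the two-sided geometric noise from the lower bound of \cite{dLN21}. The logarithm appears because all the tests must succeed.

\section{Meta-Theorem}\label{sec:meta}

\begin{theorem}\label{thm:meta}
There is an absolute constant $C_0$ such that the following holds. Let $L^*$ be $\mu$-incoherent of rank $r$. Let $\bm f_{ij}:\R\to\R$, for $i,j\in[n]$, be independent random convex $1$-Lipschitz functions with $\bm f_{ij}(0)=0$. Suppose that $\zeta\ge0$ and $\kappa\in(0,1]$ satisfy
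\begin{align}
\E\bm f_{ij}(t)&\ge\kappa\,\phi_\zeta(t)\qquad\text{for all }i,j,t\,,\label{eq:growth}\\
\kappa&\ge C_0\max\big\{\sqrt{\nu\log n/n},\ \sqrt n\,\normm{UV^\top}\big\}\,.\label{eq:kappa}
\end{align}
Put $\gamma=100\sqrt n$ and
\[
\bm J(\Delta)=\sum_{ij}\bm f_{ij}(\Delta_{ij})+\gamma\big(\normn{L^*+\Delta}-\normn{L^*}\big)\,.
\]
With probability at least $1-n^{-10}$, every $\Delta$ with $\bm J(\Delta)\le0$ satisfies $\Phi_\zeta(\Delta)\le O(\zeta rn/\kappa^2)$.
\end{theorem}

For $R>0$, define a convex function and its compact sublevel set by
\[
\Psi(\Delta)=\kappa\,\Phi_\zeta(\Delta)+\gamma\normn{\cP^\perp\Delta}\,,\qquad\cK_R=\{\Delta:\Psi(\Delta)\le R\}\,.
\]

\begin{lemma}\label{lem:support}
For every matrix $W$,
\[
\sup_{\Delta\in\cK_R}|\iprod{W,\Delta}|\le\sqrt{\frac{2\zeta R}{\kappa}}\,\normf{\cP W}+\frac{2R}{\kappa}\normm{\cP W}+\frac R\gamma\norm{\cP^\perp W}\,.
\]
\end{lemma}
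\begin{proof}
By Fact~\ref{fact:huber}, each $\Delta\in\cK_R$ can be written as $A+B$ with $\normf A^2\le2\zeta R/\kappa$ and $\norm B_1\le2R/\kappa$. Apply H\"older's inequality to each term of
$\iprod{W,\Delta}=\iprod{\cP W,A}+\iprod{\cP W,B}+\iprod{\cP^\perp W,\cP^\perp\Delta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
Let $\bm Z(\Delta)=\sum_{ij}\big(\bm f_{ij}(\Delta_{ij})-\E\bm f_{ij}(\Delta_{ij})\big)$. The subgradient inequality
\[
\normn{L^*+\Delta}-\normn{L^*}\ge\iprod{UV^\top,\Delta}+\normn{\cP^\perp\Delta}
\]
and \eqref{eq:growth} give
\begin{equation}\label{eq:basic}
\bm J(\Delta)\ge\Psi(\Delta)-|\bm Z(\Delta)|-\gamma|\iprod{UV^\top,\Delta}|\,.
\end{equation}

Let $s=10\log n$. If $C_0$ is large, then \eqref{eq:kappa} implies $s\le n$. Let $\bm W$ have i.i.d.\ standard Gaussian entries. By Fact~\ref{fact:gauss}, the $L^s$ norms of $\normf{\cP\bm W}$ and $\norm{\cP^\perp\bm W}$ are at most $3\sqrt{rn}$ and $3\sqrt n$. Each entry of $\cP\bm W$ is Gaussian with variance at most $2\nu/n$. Hence the $L^s$ norm of $\normm{\cP\bm W}$ is at most $n^{2/s}\sqrt{2\nu s/n}\lesssim\kappa/C_0$.

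Now combine Fact~\ref{fact:contraction}, Lemma~\ref{lem:support} and Markov's inequality for the $s$-th moment. Since $4e\sqrt{\pi/2}<14$, with probability at least $1-e^{-s}=1-n^{-10}$,
\[
\sup_{\cK_R}|\bm Z|\le O\big(\sqrt{\zeta Rrn/\kappa}+R/C_0\big)+14\cdot\frac{3\sqrt n}{\gamma}\,R\,.
\]
The last term equals $0.42R$. Since $\cP(UV^\top)=UV^\top$, Lemma~\ref{lem:support} and \eqref{eq:kappa} also give
\[
\sup_{\Delta\in\cK_R}\gamma|\iprod{UV^\top,\Delta}|\le O\big(\sqrt{\zeta Rrn/\kappa}+R/C_0\big)\,.
\]
Take $C_0$ large and $R\ge C_0\zeta rn/\kappa$. Then the two suprema sum to at most $R/2$, and \eqref{eq:basic} shows that $\bm J\ge R/2$ wherever $\Psi=R$.

If $\Psi(\Delta)\ge R$, choose $t\in(0,1]$ with $\Psi(t\Delta)=R$. Convexity and $\bm J(0)=0$ give $t\bm J(\Delta)\ge\bm J(t\Delta)>0$. Therefore the event
\[
\mathcal E_R=\{\text{every $\Delta$ with $\bm J(\Delta)\le0$ has $\Psi(\Delta)<R$}\}
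\]
has probability at least $1-n^{-10}$. For $\zeta>0$, take $R=C_0\zeta rn/\kappa$. For $\zeta=0$, every $R>0$ is allowed. The events $\mathcal E_R$ decrease as $R\downarrow0$, so their intersection also has probability at least $1-n^{-10}$.
\end{proof}

\section{The convex estimator (Theorem~\ref{thm:convex})}\label{sec:convex}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let
\begin{equation}\label{eq:f}
\bm f_{ij}(t)=\phi_{2\zeta}(\bm N_{ij}-t)-\phi_{2\zeta}(\bm N_{ij})\,.
\end{equation}
By Lemma~\ref{lem:growth}, condition \eqref{eq:growth} holds with $\kappa=\alpha/2$. Joint incoherence gives $\sqrt n\normm{UV^\top}\le\sqrt{\nu/n}$, so \eqref{eq:kappa} holds for large $C$. The error $\Delta=\hat{\bm L}-L^*$ of a minimizer has $\bm J(\Delta)\le0$, and Theorem~\ref{thm:meta} yields \eqref{eq:risk}.

By Fact~\ref{fact:huber}, $\norm\Delta_1\le n\sqrt{2\zeta\Phi_\zeta(\Delta)}+2\Phi_\zeta(\Delta)$. Since $\sqrt{rn}/\alpha\le n$, this proves (a). For (b), let $\Delta'$ be the error after clipping. Then $|\Delta'_{ij}|\le\min\{|\Delta_{ij}|,2\rho/n\}$, so Fact~\ref{fact:huber} gives $\normf{\Delta'}^2\le2(\zeta+2\rho/n)\Phi_\zeta(\Delta)$.
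\end{proof}

\begin{remark}[Signals that are not incoherent]\label{rem:old}
Suppose $\normm{L^*}\le\rho/n$, and add the constraint $\normm L\le\rho/n$ to \eqref{eq:est}. The proofs above remain valid with $\cK_R$ restricted to feasible errors. Such errors satisfy $\normf\Delta^2\le2(\zeta+2\rho/n)\Phi_\zeta(\Delta)$, so in Lemma~\ref{lem:support} we may instead take $A=\Delta$ and $B=0$. This replaces $\zeta$ by $\zeta+2\rho/n$ and removes the term $\normm{\cP W}$, the only one for which incoherence was used. Taking $s=n$ and $R=C_0(\zeta+2\rho/n)rn/\kappa$ recovers \eqref{eq:old} for all $\alpha$, with probability at least $1-e^{-n}$.
\end{remark}

\section{Optimal Frobenius error (Theorem~\ref{thm:main})}\label{sec:frob}

For $p\in(0,1]$, call a set $\Gamma\subseteq[n]^2$ \emph{$p$-regular} if it has at most $2pn$ positions in each row and each column, and
\[
\sum_{i:(i,j)\in\Gamma}U^\top e_ie_i^\top U\succeq\frac p2\Id\quad\text{for all }j\,,\qquad
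\sum_{j:(i,j)\in\Gamma}V^\top e_je_j^\top V\succeq\frac p2\Id\quad\text{for all }i\,.
\]
Theorem~\ref{thm:main} will follow by iterating the next lemma.

\begin{lemma}[Reducing the largest error]\label{lem:halve}
There is an absolute constant $\delta>0$ such that the following holds. Let $L^*$ be $\mu$-incoherent of rank $r$, let $\bm N$ be $(\alpha,\zeta)$-noise, and let $M\ge\zeta>0$. Let $\Gamma$ be a fixed $p$-regular set, where $p\alpha^2n\ge\delta^{-3}\nu^5\log n$. Let $L_0$ be a fixed matrix with
\[
\normm{L_0-L^*}\le M\qquad\text{and}\qquad\normf{L_0-L^*}\le\delta\nu^{-2}\sqrt p\,nM\,.
\]
From $L_0,M,p,\alpha,\nu$ and the entries of $\bm Y$ in $\Gamma$, one can compute in polynomial time a matrix $\bm L'$ such that $\normm{\bm L'-L^*}\le M/4$ with probability at least $1-n^{-11}$.
\end{lemma}

By scaling we assume $M=1$, so $\zeta\le1$. Until the lemma is proved, $\delta$ is a sufficiently small constant, and \emph{hidden constants do not depend on $\delta$}. Set
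\[
\eps=\frac\delta\nu\,,\quad\theta=\frac{\delta}{\nu^2}\,,\quad\tau=\frac{\sqrt\delta}{\nu}\,,\quad h=\frac1{\sqrt\eps}\,,\quad
T=\Big\lfloor\frac{pn}{24\nu}\Big\rfloor\,,\quad m=\frac{\alpha T}8\,,\quad B=\frac{16m^2}T=\frac{\alpha^2T}4\,.
\]
The assumption on $p\alpha^2n$ and the smallness of $\delta$ give
\begin{equation}\label{eq:params}
T\ge\frac{pn}{48\nu}\,,\quad\alpha^2T\ge\frac{\nu\log n}{48\eps^3}\,,\quad m\ge\max\{512\nu^2,20\log n\}\,,\quad B\ge2\,,\quad h\ge4\,.
\end{equation}

\paragraph{Approximate factors.}
Let $L_1=n\hat U\Lambda\hat V^\top$ be the part of the singular value decomposition of $L_0$ with singular values above $10\theta n$. Here $\Lambda$ is a $d\times d$ diagonal matrix with $\Lambda\succeq10\theta\,\Id$, and $d\le r$ by Weyl's inequality. Let $\Pi$ be the projection onto the ball $\{x\in\R^d:\norm x^2\le\nu\}$ with respect to the norm $x\mapsto\norm{\Lambda x}$. Define
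\begin{align*}
u_i&=\sqrt n\,\hat U^\top UU^\top e_i\,,&\bar u_i&=\Pi(\sqrt n\,\hat U^\top e_i)\,,&s_i&=\norm{\Lambda(\bar u_i-u_i)}\,,\\
v_j&=\sqrt n\,\hat V^\top VV^\top e_j\,,&\bar v_j&=\Pi(\sqrt n\,\hat V^\top e_j)\,,&t_j&=\norm{\Lambda(\bar v_j-v_j)}\,.
\end{align*}
All of these vectors are deterministic and have squared norm at most $\nu$. The algorithm knows $\Lambda$, $\bar u_i$ and $\bar v_j$. Its task is to estimate every $u_i$ and $v_j$.

\begin{lemma}\label{lem:factors}
The following statements hold.
\begin{enumerate}
\item[(a)] $|L^*_{ij}-u_i^\top\Lambda v_j|\le11\eps$ for all $i,j$.
\item[(b)] $\sum_is_i^2$ and $\sum_jt_j^2$ are at most $\theta^2pn\le48\eps^2T/\nu$.
\item[(c)] $\sum_{i:(i,j)\in\Gamma}\bar u_i\bar u_i^\top\succeq\frac{pn}3\Id$ for all $j$, and $\sum_{j:(i,j)\in\Gamma}\bar v_j\bar v_j^\top\succeq\frac{pn}3\Id$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
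We have $L^*_{ij}-u_i^\top\Lambda v_j=e_i^\top UU^\top(L^*-L_1)VV^\top e_j$ and $\norm{L^*-L_1}\le11\theta n$. Incoherence gives (a).

By symmetry it suffices to prove (b) and (c) for the vectors $\bar u_i$. Since $\Pi$ fixes $u_i$ and is a contraction in its norm, and since $n\hat U\Lambda=L_0\hat V$,
\begin{equation}\label{eq:resid}
\sum_is_i^2\le n\normf{(\Id-UU^\top)\hat U\Lambda}^2=\frac1n\normf{(\Id-UU^\top)(L_0-L^*)\hat V}^2\le\theta^2pn\,.
\end{equation}
With \eqref{eq:params}, this is (b). As $\Lambda\succeq10\theta\,\Id$, inequality \eqref{eq:resid} also gives $\sum_i\norm{\bar u_i-u_i}^2\le pn/100$ and $\norm{(\Id-UU^\top)\hat U}^2\le1/100$. For a unit vector $y$, regularity implies
\[
\sum_{i:(i,j)\in\Gamma}\iprod{u_i,y}^2\ge\frac{pn}2\norm{U^\top\hat Uy}^2\ge0.495\,pn\,.
\]
By the triangle inequality, the same sum with $\bar u_i$ is at least $(\sqrt{0.495}-0.1)^2pn\ge pn/3$.
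\end{proof}

If $d=0$, part (a) shows that $\bm L'=0$ proves Lemma~\ref{lem:halve}. From now on, $d\ge1$.

\paragraph{Linearizing the observations.}
Let $\psi(t)=h\tanh(t/h)$. From a single entry $\bm Y_{ij}$ we can compute a weight and a response,
\[
q_{ij}=\psi'\big(\bm Y_{ij}-(L_0)_{ij}\big)\in(0,1]\,,\qquad X_{ij}=\psi\big(\bm Y_{ij}-(L_0)_{ij}\big)+q_{ij}(L_0)_{ij}\,.
\]

\begin{lemma}\label{lem:linear}
We have $\E q_{ij}\ge\alpha/2$ and
\[
X_{ij}=q_{ij}\big(u_i^\top\Lambda v_j+b_{ij}\big)+G_{ij}\,,
\]
where $b_{ij}$ is deterministic with $|b_{ij}|\le14\eps$, and $G_{ij}$ is a function of $\bm N_{ij}$ with $\E G_{ij}=0$ and $|G_{ij}|\le2h$.
\end{lemma}
\begin{proof}
Let $D=L^*_{ij}-(L_0)_{ij}\in[-1,1]$ and $g(t)=\E\psi(\bm N_{ij}+t)$. Then
\[
\E q_{ij}=g'(D)\ge\alpha/\cosh^2(2/h)\ge\alpha/2\,.
\]
Differentiation gives $|\psi''|\le2\psi'/h$ and $|\psi'''|\le4\psi'/h^2$, and $g$ inherits both inequalities. Thus $|g'''(t)|\le4h^{-2}e^{2/h}g'(D)$ for $t$ between $0$ and $D$. The noise is symmetric, so $g$ is odd and $g(0)=g''(0)=0$. Consequently
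\[
|g(D)-Dg'(D)|=\Big|\int_0^Dt\,g''(t)\,\mathrm dt\Big|\le\tfrac43h^{-2}e^{2/h}g'(D)\le3\eps\,g'(D)\,.
\]
So $b'=g(D)/g'(D)-D$ has $|b'|\le3\eps$. The variable
\[
G_{ij}=X_{ij}-q_{ij}(L^*_{ij}+b')=\psi(\bm N_{ij}+D)-q_{ij}(D+b')
\]
has mean zero and absolute value at most $h+2\le2h$. Set $b_{ij}=b'+L^*_{ij}-u_i^\top\Lambda v_j$ and use Lemma~\ref{lem:factors}(a).
\end{proof}

\paragraph{Regression along one line.}
A \emph{line} is the set of positions of $\Gamma$ in one column or one row. In a column, position $(i,j)$ has index $i$ and feature $x_i=\bar u_i$. In a row, it has index $j$ and feature $x_j=\bar v_j$. We write $q_k,X_k,G_k$ for the variables at index $k$. To \emph{read} an index is to look at the corresponding entry of $\bm Y$.

\begin{algorithm}[\textsc{Fit}]\label{alg:fit}
The input is a line, a set of forbidden indices and, optionally, a screening test. Start with $S=0\in\R^{d\times d}$ and $Q=0$. While $Q<m$, repeat the following steps.
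\begin{enumerate}
\item Abort if $T$ indices have been read, or if at least $T$ indices are forbidden.
\item Take the first index $k$ of the line that is neither read nor forbidden and satisfies $x_k^\top S_+x_k\ge\frac18\Tr S_+$.
\item If there is a screening test and it rejects $k$, forbid $k$. Otherwise read $k$, add $q_k$ to $Q$, and add $q_k(\frac18\Id-x_kx_k^\top)$ to $S$.
\end{enumerate}
Return $\hat\beta=H^{-1}\sum_{k\in I}X_kx_k$, where $I$ is the set of read indices and $H=\sum_{k\in I}q_kx_kx_k^\top$.
\end{algorithm}

Step 2 is always possible. Fewer than $2T$ indices are excluded, so by Lemma~\ref{lem:factors}(c) the remaining ones satisfy $\sum x_kx_k^\top\succeq(pn/3-2T\nu)\Id\succeq\frac{pn}4\Id$. There are at most $2pn$ of them, so the average of $x_k^\top S_+x_k$ over them is at least $\frac18\Tr S_+$. Note also that $Q\le m+1\le2m$ at all times.

\begin{lemma}\label{lem:fit}
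Suppose that no entry of the line has been read before the call, that the input is determined by previously read entries, and that the screening test reads only entries outside the line. Conditionally on the past, the following holds with probability at least $1-3n^{-20}$. The call does not reach $T$ reads with $Q<m$. Moreover, if it returns $\hat\beta$, and if $X_k=q_k(\iprod{x_k,\beta}+z_k)+G_k$ for all $k\in I$, then
\begin{equation}\label{eq:fit}
\norm{\hat\beta-\beta}^2\lesssim\frac1m\sum_{k\in I}q_kz_k^2+\eps^2\,.
\end{equation}
\end{lemma}
\begin{proof}
We first bound $H$ deterministically. The quantity $\normf{S_+}$ is the distance from $S$ to the negative semidefinite cone. The matrix $A=\frac18\Id-x_kx_k^\top$ of a read index satisfies $\iprod{S_+,A}\le0$ and $\normf A^2\le d/64+\nu^2\le2\nu^2$. Since $S-S_+$ lies in the cone,
\[
\normf{(S+q_kA)_+}^2\le\normf{S_++q_kA}^2\le\normf{S_+}^2+2\nu^2q_k\,.
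\]
Hence $S\preceq\nu\sqrt{2Q}\,\Id$ throughout. On return, $Q\ge m\ge512\nu^2$, and therefore
\[
H=\frac Q8\Id-S\succeq\frac m{16}\Id\,.
\]

Next, the decision to read an entry depends only on other entries that have already been read. Given those, the new entry has its original law. Since $e^{-q}\le1-q/2$ on $[0,1]$, Lemma~\ref{lem:linear} shows that $\exp(\alpha t/4-Q)$ is a supermartingale in the number $t$ of reads, stopped when the call ends. The probability of reaching $t=T$ with $Q<m$ is thus at most $e^{m-\alpha T/4}=e^{-m}\le n^{-20}$.

For the same reason, the partial sums of $\sum_{k\in I}G_kx_k$ form a martingale. It has at most $T$ increments, each of norm at most $2h\sqrt\nu$. By Fact~\ref{fact:pinelis}, its squared norm stays below $160h^2\nu T\log n$ with probability at least $1-2n^{-20}$.

Finally,
\[
\hat\beta-\beta=H^{-1}\sum_{k\in I}q_kz_kx_k+H^{-1}\sum_{k\in I}G_kx_k\,.
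\]
By Cauchy--Schwarz, $\norm{H^{-1/2}\sum q_kz_kx_k}^2\le\sum q_kz_k^2$. So the first term has squared norm at most $\frac{16}m\sum q_kz_k^2$. The second has squared norm
\[
O\Big(\frac{h^2\nu T\log n}{m^2}\Big)=O\Big(\frac{\nu\log n}{\eps\alpha^2T}\Big)=O(\eps^2)
\]
by \eqref{eq:params}.
\end{proof}

\paragraph{Estimating one row.}
We now use \textsc{Fit} at two levels. The loads below record the influence of each row on the screening tests.

\begin{algorithm}[Estimate of $u_a$]\label{alg:row}
Give each row $i$ a load $\ell_i=0$, and call it \emph{retired} once $\ell_i\ge B$. Run \textsc{Fit} on row $a$, with no index forbidden initially and with the following screening test for an index $j$.
\begin{quote}
Run \textsc{Fit} on column $j$ without screening, forbidding $a$ and all retired rows. Let $\hat\beta_j$ be its output and $I_j$ the set of rows it reads. Reject $j$ if $\norm{\hat\beta_j-\Lambda\bar v_j}>\tau$.
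\end{quote}
As soon as the outer call has rejected or read $j$, put
\[
w_j=\begin{cases}m/T&\text{if $j$ was rejected,}\\ m/T+q_{aj}&\text{if $j$ was read,}\end{cases}
\]
and add $w_jq_{ij}$ to $\ell_i$ for each $i\in I_j$. If any call aborts, stop and return $0$. Otherwise return $\tilde u_a=\Pi(\Lambda^{-1}\hat\beta)$, where $\hat\beta$ is the output of the outer call.
\end{algorithm}

\begin{lemma}\label{lem:row}
For each $a\in[n]$, with probability at least $1-6n^{-19}$ we have $\norm{\Lambda(\tilde u_a-u_a)}^2\lesssim\delta/\nu$.
\end{lemma}
\begin{proof}
Each column is screened at most once, and the inner calls never read row $a$. So Lemma~\ref{lem:fit} applies to each of the at most $n+1$ calls. We work on the event that its conclusion holds for all of them. Sums over $j$ range over the screened columns.

\emph{Loads.} At most $2T$ columns are screened, so $\sum_jw_j\le2m+2m=4m$. Each inner call has $\sum_{i\in I_j}q_{ij}\le2m$. The total load is therefore at most $8m^2$, and at most $8m^2/B=T/2$ rows ever retire. Since $T/2+1<T$, no inner call aborts. A load increases only while it is below $B$, and by at most $2\le B$ at a time. Hence $\ell_i\le2B$ for all $i$.

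\emph{Accuracy of the tests.} Let $\eta_j=\norm{\hat\beta_j-\Lambda v_j}$. By Lemma~\ref{lem:linear}, column $j$ follows the model of Lemma~\ref{lem:fit} with $\beta=\Lambda v_j$ and
\[
z_i=b_{ij}+\iprod{\Lambda(u_i-\bar u_i),v_j}\,,\qquad|z_i|\le14\eps+\sqrt\nu\,s_i\,.
\]
By \eqref{eq:fit}, $\eta_j^2\lesssim\frac\nu m\sum_{i\in I_j}q_{ij}s_i^2+\eps^2$. Multiply by $w_j$ and sum. Using Lemma~\ref{lem:factors}(b),
\begin{equation}\label{eq:key}
\sum_jw_j\eta_j^2\lesssim\frac\nu m\sum_i\ell_is_i^2+m\eps^2\lesssim\frac\nu m\cdot\frac{m^2}T\cdot\frac{\eps^2T}\nu+m\eps^2\lesssim m\eps^2\,.
\end{equation}

\emph{Few columns are rejected.} Since $w_j\ge m/T$, inequality \eqref{eq:key} gives $\sum_j\eta_j^2\lesssim T\eps^2$. A rejected column has $\eta_j+t_j>\tau$. By Lemma~\ref{lem:factors}(b), the number of rejections is at most
\[
\frac2{\tau^2}\sum_j(\eta_j^2+t_j^2)\lesssim\frac{T\eps^2}{\tau^2}=\delta T\,.
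\]
For small $\delta$ this is less than $T$, so the outer call does not abort.

\emph{Accuracy of the row.} A column read by the outer call has passed its test, so $t_j\le\tau+\eta_j$. On these columns, row $a$ follows the model of Lemma~\ref{lem:fit} with $\beta=\Lambda u_a$ and
\[
z_j=b_{aj}+\iprod{u_a,\Lambda(v_j-\bar v_j)}\,,\qquad|z_j|\le14\eps+\sqrt\nu\,(\tau+\eta_j)\,.
\]
These columns also have $q_{aj}\le w_j$. So \eqref{eq:fit}, \eqref{eq:key} and $\eps\le\tau$ give
\[
\norm{\hat\beta-\Lambda u_a}^2\lesssim\nu\tau^2+\frac\nu m\sum_jw_j\eta_j^2+\eps^2\lesssim\nu\tau^2=\frac\delta\nu\,.
\]
The projection $\Pi$ does not increase this error.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:halve}]
Run Algorithm~\ref{alg:row} separately for every row. Run it with rows and columns exchanged to obtain $\tilde v_j$ for every column. These runs share data but do not affect one another. By a union bound, all $2n$ estimates satisfy the bound of Lemma~\ref{lem:row} with probability at least $1-12n^{-18}\ge1-n^{-11}$. Output $\bm L'_{ij}=\tilde u_i^\top\Lambda\tilde v_j$. By Lemma~\ref{lem:factors}(a),
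\[
|\bm L'_{ij}-L^*_{ij}|\le\norm{\Lambda(\tilde u_i-u_i)}\,\norm{\tilde v_j}+\norm{u_i}\,\norm{\Lambda(\tilde v_j-v_j)}+11\eps\lesssim\sqrt\delta\,.
\]
This is at most $1/4$ for small $\delta$. There are $O(n^2)$ calls to \textsc{Fit}, each with at most $n$ iterations, so the running time is polynomial.
\end{proof}

\paragraph{Putting everything together.}
We fix $\delta$ as in Lemma~\ref{lem:halve} and then take $C$ sufficiently large.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K=\lceil2\log_2n\rceil$ and $p=1/(2K)$. The assumption on $\alpha$ gives
\begin{equation}\label{eq:budget}
p\alpha^2n\gtrsim C^2\nu^5\log n\,.
\end{equation}
Assign the positions independently to disjoint sets $\Gamma_0,\dots,\Gamma_K$, with probability $1/2$ for $\Gamma_0$ and $p$ for each other set. By Fact~\ref{fact:chernoff}, a given $\Gamma_k$ with $k\ge1$ fails to be $p$-regular with probability at most $2n(re^{-pn/(8\nu)}+e^{-pn/3})$. By \eqref{eq:budget}, all of them are $p$-regular with probability at least $1-n^{-10}$.

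Let $\bm L^{(0)}$ solve \eqref{eq:est} with the loss summed only over $\Gamma_0$. Apply Theorem~\ref{thm:meta} to the functions \eqref{eq:f} multiplied by the indicators of $(i,j)\in\Gamma_0$, with $\kappa=\alpha/4$. Condition \eqref{eq:kappa} holds because incoherence implies $\normm{UV^\top}\le\nu/n$. So with probability at least $1-n^{-10}$,
\[
\Phi_\zeta(\bm L^{(0)}-L^*)\le E:=C_1\zeta rn/\alpha^2
\]
for an absolute constant $C_1$. If $\zeta=0$, we return $\bm L^{(0)}=L^*$.

Suppose $\zeta>0$ and put $M_k=2^{K-k}\zeta$. We construct matrices $\bm L^{(k)}$, depending only on the partition and the entries in $\Gamma_0\cup\dots\cup\Gamma_k$, such that
\begin{equation}\label{eq:inv}
\normm{\bm L^{(k)}-L^*}\le M_k\qquad\text{and}\qquad\Phi_\zeta(\bm L^{(k)}-L^*)\le E\,.
\end{equation}
For $k=0$, Fact~\ref{fact:huber} gives $\normm{\bm L^{(0)}-L^*}\le E+\zeta/2\le\zeta n^2\le M_0$.

For $1\le k\le K$, condition on the partition and on the noise in $\Gamma_0\cup\dots\cup\Gamma_{k-1}$. This fixes $\bm L^{(k-1)}$ and leaves the law of the noise in $\Gamma_k$ unchanged. Suppose that $\Gamma_k$ is $p$-regular and that \eqref{eq:inv} holds for $k-1$. With $M=M_{k-1}\ge\zeta$, Fact~\ref{fact:huber} and \eqref{eq:budget} give
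\[
\normf{\bm L^{(k-1)}-L^*}^2\le2ME\le2C_1M^2rn/\alpha^2\le\delta^2\nu^{-4}pn^2M^2\,.
\]
Apply Lemma~\ref{lem:halve} to $\bm L^{(k-1)}$ and $\Gamma_k$ to get $\bm L'$. Let $\bm L^{(k)}_{ij}$ be the point of $[\bm L'_{ij}-M/4,\bm L'_{ij}+M/4]$ nearest to $\bm L^{(k-1)}_{ij}$. With probability at least $1-n^{-11}$, every one of these intervals contains $L^*_{ij}$. Then no entry moves away from $L^*$, and each ends within $M/2=M_k$ of it. This proves \eqref{eq:inv} for $k$.

Return $\tilde{\bm L}=\bm L^{(K)}$. It satisfies $\normm{\tilde{\bm L}-L^*}\le\zeta$, and hence
\[
\normf{\tilde{\bm L}-L^*}^2=2\zeta\,\Phi_\zeta(\tilde{\bm L}-L^*)\le2C_1\zeta^2rn/\alpha^2\,.
\]
The total failure probability is at most $2n^{-10}+Kn^{-11}\le n^{-9}$.
\end{proof}

\section{Lower bounds (Theorem~\ref{thm:lower})}\label{sec:lower}

\paragraph{A family of incoherent signals.}
Let $M>0$, and let $k$ be an integer with $2n/\nu<k\le n/r$. Let the columns of $V_0\in\R^{n\times r}$ be the normalized indicators of $r$ disjoint blocks of size $k$. Let $U_0\in\R^{n\times r}$ have orthonormal columns and entries of absolute value at most $\sqrt{2/n}$; columns of the discrete cosine transform will do. For $S\in\{\pm1\}^{n\times r}$, put
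\[
L_S=A_SV_0^\top\,,\qquad A_S=\lambda U_0+M\sqrt k\,S\,.
\]

\begin{lemma}
If $\lambda$ is large enough, then $L_S\in\mathcal L$ for all $S$.
\end{lemma}
\begin{proof}
For large $\lambda$ the matrix $A_S$ has rank $r$, and $W=A_S(A_S^\top A_S)^{-1/2}$ tends to $U_0$ as $\lambda\to\infty$. The singular vectors of $L_S$ satisfy $UU^\top=WW^\top$, $VV^\top=V_0V_0^\top$ and $UV^\top=WV_0^\top$. In the limit all three incoherence inequalities are strict, because $2r/n<\nu/n$, $1/k<\nu/n$ and $2/(nk)<\nu/n^2$. There are only finitely many $S$.
\end{proof}

Fix such a $\lambda$ and draw $S$ uniformly. After subtracting the known matrix $\lambda U_0V_0^\top$, we see $k$ independent noisy copies of each $MS_{i\ell}$, together with entries that are pure noise. The signs are therefore independent given $\bm Y$. From an estimate $\hat{\bm L}$, guess each sign by the better $\ell_1$ fit on its $k$ entries. A wrong guess forces an $\ell_1$ error of at least $Mk$ on those entries. It suffices to prove both bounds on average over $S$.

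\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take $k=\lfloor n/r\rfloor>n/(2r)$, Gaussian noise with standard deviation $\sigma=\zeta/(2\alpha)$, and $M=\sigma/\sqrt k$. A standard Gaussian $g$ has $\Pr(|g|\le2\alpha)\ge\alpha$, so this is $(\alpha,\zeta)$-noise.

The sufficient statistic for a sign has the form $Z=S_{i\ell}+g$, and the posterior odds are $e^{2Z}$. With probability at least $0.47$ we have $|Z|\le1$. In that case both values of the sign have posterior probability at least $1/(1+e^2)>0.11$. By independence, the number of wrong guesses stochastically dominates a binomial variable with parameters $rn$ and $1/20$. It is thus at least $rn/40$ with probability $1-e^{-\Omega(rn)}$. On this event,
\[
\norm{\hat{\bm L}-L_S}_1\ge rn\,\sigma\sqrt k/40\gtrsim n\,\zeta\sqrt{rn}/\alpha\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $k=\lfloor4n/\nu\rfloor$, which is admissible because $4\le\mu\le n/r$. Define $(\alpha,0)$-noise by
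\[
\Pr(\bm N_{ij}=2Mt)=\alpha\Big(\frac{1-\alpha}{1+\alpha}\Big)^{|t|}\,,\qquad t\in\mathbb Z\,.
\]
The log-likelihood ratio of $M+\bm N_{ij}$ against $-M+\bm N_{ij}$ at a point $y$ of their common support is $\operatorname{sign}(y)\log\frac{1+\alpha}{1-\alpha}$. Also $\E\operatorname{sign}(M+\bm N_{ij})=\alpha$. The Kullback--Leibler divergence for $k$ copies is therefore
\[
k\alpha\log\frac{1+\alpha}{1-\alpha}\le3k\alpha^2\le\frac{12}{25}\log n\,.
\]
By Fact~\ref{fact:bh}, the best test for one sign errs with probability at least $1/(4\sqrt n)$. The testing problems are independent, so all guesses are correct with probability at most $(1-1/(4\sqrt n))^{rn}\le e^{-\sqrt n/4}$. A single wrong guess forces $\normm{\hat{\bm L}-L_S}\ge M$.
\end{proof}

\appendix
\section{Facts about the Huber penalty}

\begin{fact}\label{fact:huber}
For $\zeta\ge0$ and $t\in\R$, we have $|t|\le\phi_\zeta(t)+\zeta/2$ and $t^2\le2\max\{\zeta,|t|\}\,\phi_\zeta(t)$. Every matrix $\Delta$ can be written as $A+B$ with $\normf A^2\le2\zeta\Phi_\zeta(\Delta)$ and $\norm B_1\le2\Phi_\zeta(\Delta)$.
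\end{fact}
\begin{proof}
The case $\zeta=0$ is immediate. If $|t|\le\zeta$, then $t^2=2\zeta\phi_\zeta(t)$ and $|t|\le t^2/(2\zeta)+\zeta/2$. Otherwise $\phi_\zeta(t)=|t|-\zeta/2\ge|t|/2$. For the decomposition, let $A$ contain the entries of $\Delta$ of absolute value at most $\zeta$.
\end{proof}

\begin{lemma}[Growth of the expected loss]\label{lem:growth}
If $\bm x$ is symmetric about zero and $\Pr(|\bm x|\le\zeta)\ge\alpha$, then for all $t$,
\[
\E\big[\phi_{2\zeta}(\bm x-t)-\phi_{2\zeta}(\bm x)\big]\ge\tfrac\alpha2\,\phi_\zeta(t)\,.
\]
\end{lemma}
\begin{proof}
The integrand is bounded by $|t|$. By symmetry, its mean is $\E D_{\bm x}(t)$, where
\[
D_x(t)=\tfrac12\big(\phi_{2\zeta}(x+t)+\phi_{2\zeta}(x-t)\big)-\phi_{2\zeta}(x)\ge0\,.
\]
It remains to show that $D_x\ge\phi_\zeta/2$ when $|x|\le\zeta$. If $\zeta=0$, then $D_0(t)=|t|$. If $\zeta>0$, then $D_x(t)=t^2/(4\zeta)=\phi_\zeta(t)/2$ for $|t|\le\zeta$. Outside this interval, the convex function $D_x$ lies above its tangents at $\pm\zeta$, and these coincide there with $\phi_\zeta/2$.
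\end{proof}

\section{Probabilistic tools}

\begin{fact}[Symmetrization, contraction and Gaussian comparison; {\cite[Chapters~4 and~6]{LT91}}]\label{fact:contraction}
Let $\bm f_1,\dots,\bm f_D$ be independent random $1$-Lipschitz functions that vanish at $0$. Let $\cK\subset\R^D$ be compact, $\bm g\sim N(0,\Id_D)$ and $s\ge1$. Then
\[
\Big\|\sup_{x\in\cK}\Big|\sum_k\big(\bm f_k(x_k)-\E\bm f_k(x_k)\big)\Big|\Big\|_{L^s}\le4\sqrt{\pi/2}\,\Big\|\sup_{x\in\cK}|\iprod{\bm g,x}|\Big\|_{L^s}\,.
\]
\end{fact}
Symmetrization contributes a factor $2$. The contraction inequality \cite[Theorem~4.12]{LT91}, applied conditionally on the $\bm f_k$, contributes another $2$. Replacing random signs by Gaussians contributes $\sqrt{\pi/2}$.

\begin{fact}[Gaussian concentration; \cite{Wai19}]\label{fact:gauss}
If $F\ge0$ is $1$-Lipschitz, $\bm g$ is standard Gaussian and $t\ge0$, then $\Pr(F(\bm g)\ge\E F(\bm g)+t)\le e^{-t^2/2}$. Hence $\norm{F(\bm g)}_{L^s}\le\E F(\bm g)+\sqrt s$ for $s\ge2$. An $n\times n$ standard Gaussian matrix has expected spectral norm at most $2\sqrt n$.
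\end{fact}

\begin{fact}[Vector martingales; {\cite[Theorem~3.5]{Pin94}}]\label{fact:pinelis}
Let $\bm Z_0=0,\bm Z_1,\dots,\bm Z_T$ be a martingale in $\R^d$ whose increments have Euclidean norm at most $b$. Then $\Pr(\max_k\norm{\bm Z_k}\ge t)\le2\exp\big(-t^2/(2Tb^2)\big)$ for $t\ge0$.
\end{fact}

\begin{fact}[Chernoff bounds; {\cite[Theorem~1.1]{Tro12}}]\label{fact:chernoff}
Let $\bm A$ be a sum of independent positive semidefinite $r\times r$ matrices, each of spectral norm at most $b$, with $\E\bm A=a\,\Id$. Then $\Pr(\lambda_{\min}(\bm A)\le a/2)\le re^{-a/(8b)}$ and $\Pr(\lambda_{\max}(\bm A)\ge2a)\le re^{-a/(3b)}$.
\end{fact}

\begin{fact}[Bretagnolle--Huber inequality; {\cite[Lemma~2.6]{Tsy09}}]\label{fact:bh}
Every test between two equally likely distributions $P$ and $P'$ errs with probability at least $\frac14\exp(-\mathrm{KL}(P\,\|\,P'))$.
\end{fact}

\end{document}
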